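# Approximating a Markov Exchangeable Sequence by Markov Chains, Piece by Piece

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $X$ be a Markov exchangeable sequence of any finite length over $k$ states. Neither stationarity nor recurrence is assumed. We show that $X$ can be cut at deterministic stages into pieces such that (i) the number of pieces is polynomial in $k$ and $1/\varepsilon$, whatever the length, and (ii) the law of each piece, taken separately, is within $\varepsilon$ in total variation of a mixture of homogeneous Markov chains. If the chains may be conditioned on their last state, $O\big((k/\varepsilon)\sqrt{\log(e/\varepsilon)}\big)$ pieces suffice, and for $k\ge3$ and small $\varepsilon$ an order of $k/\varepsilon$ can be necessary. With unconditioned chains, $O_\varepsilon(k)$ pieces of equal length suffice if a fraction $\varepsilon$ of them is excepted. When only undirected transition counts matter, the same results hold with reversible chains.

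## 1 Introduction

A statistician observes a random sequence $X=(X_0,\dots,X_N)$ over a set $S$ of $k$ states. He records the first state and, for each pair $(s,t)$, the number of transitions from $s$ to $t$. The sequence is *Markov exchangeable* if any two realizations with the same record are equally likely. Every mixture of homogeneous Markov chains has this property, and so does a sequence drawn uniformly among those with a given record.

Motivated by stochastic games with imperfect monitoring, Rosenberg, Solan and Vieille (2004) asked whether every record can be explained by a simple process. They observed that the Markov chain with the empirical transitions may fail to do so. For large $N$, they constructed instead a piecewise Markov chain with at most $k$ pieces. Its transitions are close to the empirical ones, and its realizations reproduce the frequencies of the frequently visited states.

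Their process matches a few statistics of the sequence. We ask whether the *law* of the sequence has the same piecewise structure. Can $\{0,\dots,N\}$ always be cut into intervals so that

(i) the number of intervals does not depend on $N$;

(ii) on each interval, the law of $X$ is close in total variation to a mixture of homogeneous Markov chains?

This asks for a finite form of de Finetti's theorem. Diaconis and Freedman (1980a) proved that an infinite *recurrent* Markov exchangeable sequence is a mixture of Markov chains, and Rolles (2003) proved the analogue for reversible chains. Halberstam and Hutchcroft (2024) studied infinite transient sequences. For finite exchangeable sequences, sharp bounds are in Diaconis and Freedman (1980b). The closest result to ours is due to Zaman (1986): a short segment of a finite *stationary* Markov exchangeable sequence is nearly a mixture of Markov chains. Without stationarity, Bardet, Lancien and Nechita (2018) dominate the law by such a mixture, up to a factor polynomial in $N$.

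The conclusion of Zaman's theorem is false without stationarity.

**Example 1.1** *The sequence $(a,a,b,b,\dots,b)$ is the only one with its record, so the point mass on it is Markov exchangeable. A homogeneous Markov chain begins with $(a,a,b)$ with probability at most $1/4$. Hence the first three letters are at distance at least $3/4$ from every mixture, however large $N$ is.*

We prove that such failures can occur in only a bounded number of places, so that the answer to our question is positive (Corollary 3.2). Markov exchangeability is preserved by conditioning on the last state. It is therefore natural to consider also mixtures of Markov *bridges*, that is, of chains conditioned on their last state. For these we determine the number of pieces up to a factor $\sqrt{\log(e/\varepsilon)}$. It is linear in $k$, as in the theorem of Rosenberg, Solan and Vieille. For ordinary chains we obtain a linear bound when a small fraction of the pieces is excepted, and a nearly quadratic bound when none is.

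The argument has two parts. In Section 2 we show that a segment is nearly Markov if the states it visits will be visited much more often later. By time reversal, the same holds for the segment read backwards if they were visited much more often earlier. The next example shows what is left.

**Example 1.2** *Let the sequence consist of $M$ letters $a$ followed by $M$ letters $b$. Near the middle, the state $a$ has almost no future and the state $b$ has almost no past. Neither argument applies.*

Call the *age* of a state the fraction of its visits that have already occurred. In Section 3 we prove that the age of the current state moves by a given amount only $O(k)$ times in expectation, whatever $N$ is. The proof relates random Eulerian circuits to effective resistances.

Two limitations should be kept in mind. Our statements concern the law of each piece, not the joint law of the pieces. We also do not know whether a number of pieces linear in $k$ suffices when every piece must be close to a mixture of unconditioned chains.

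## 2 The Basic Problem

The letter $C$ denotes an absolute constant, whose value may change from line to line. We write $\|\cdot\|$ for half the $\ell^1$ norm of a measure. Set
$$\omega(w)=w\sqrt{\log(e/w)}\quad(0<w\le1),\qquad \omega(0)=0,\qquad \omega(w)=1\quad(w\ge1).$$
The function $\omega$ is nondecreasing and concave. All Markov chains below are homogeneous, and may live on a subset of $S$.

### 2.1 Presentation

We treat two cases together.

**Definition 2.1** *In the* ordinary case*, two sequences are equivalent if they have the same first state and the same number of transitions from $s$ to $t$, for all $s,t$. In the* reversible case*, transitions from $s$ to $t$ and from $t$ to $s$ are counted together. A random sequence is* Markov exchangeable*, in either case, if equivalent sequences are equally likely.*

Fix an equivalence class of sequences $(s_0,\dots,s_N)$. Counting the transitions incident to each state shows that all its members have the same last state, and the same numbers of visits
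$$N_s=|\{n\le N: s_n=s\}|.$$
We discard the states with $N_s=0$. As in Rosenberg, Solan and Vieille (2004), we close the sequence by adding a transition from $s_N$ to $s_0$. Let $N_{st}$ be the number of transitions from $s$ to $t$ in the closed sequence. In the reversible case, replace $N_{st}$ by $(N_{st}+N_{ts})/2$. These numbers depend only on the class, and
$$\sum_tN_{st}=\sum_tN_{ts}=N_s. \tag{1}$$
The *empirical chain* of the class starts at $s_0$ and has transitions $q_s(t)=N_{st}/N_s$. It is irreducible, and it is reversible in the reversible case. Its law is denoted $\mathbf Q$. Finally, set
$$W_m=\sum_{n<m}\frac1{N_{X_n}}.$$

**Theorem 2.2** *Let $X$ be uniformly distributed on a class, and let $1\le m\le N$. The law of $(X_0,\dots,X_m)$ is within*
$$C\,\omega\big(\mathbf E[\min(1,W_m)]\big)$$
*of the law of the first $m$ steps of the empirical chain.*

The bound involves neither the number of states nor a mixing time.

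### 2.2 On Markov chains

An *excursion* at $s$ is a path from $s$ to $s$ with no intermediate visit to $s$. Its *label* is a probability vector on $S$. In the ordinary case, this is the point mass at the second state of the excursion. In the reversible case, it is the average of the point masses at the second and the next-to-last states.

If $X_n=s$, let $D_n$ be the sum of (label $-\,q_s$) over the excursions at $s$ completed by stage $n$. We measure it by the norm
$$|D|^2=\sum_{t:\,q_s(t)>0}\frac{D(t)^2}{q_s(t)}.$$

**Lemma 2.3** *Let $\rho$ be a bounded stopping time, and let $V=\sum_{n<\rho}|D_n|^2/N_{X_n}^2$. For every $\theta>0$,*
$$\mathbf E_{\mathbf Q}\big[Ve^{-\theta W_\rho}\big]\le\frac6\theta\,\mathbf E_{\mathbf Q}[W_\rho].$$

**Proof.** Let $\beta(u)=N_u/(N_u+\theta)$ and $B_n=\prod_{i\le n}\beta(X_i)$. Then $B_n\ge e^{-\theta W_\rho}$ for $n<\rho$.

Fix $s$, and let $T_0<T_1<\cdots$ be the successive stages at which the chain is at $s$. Denote by $\mathbf E_t$ the expectation for the chain started at $t$, and set
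$$h(t)=\mathbf E_t[B_{T_0}],\qquad \alpha=\sum_tq_s(t)h(t)<1,\qquad H=\sum_th(t).$$
By the strong Markov property,
$$\frac{h(t)}{(1-\alpha)N_s}=\frac1{N_s}\mathbf E_t\sum_jB_{T_j}=\sum_{t=u_0,\dots,u_n=s}\frac{\prod_{i<n}N_{u_iu_{i+1}}}{\prod_{i\le n}(N_{u_i}+\theta)},$$
where the last sum ranges over all finite paths from $t$ to $s$.

By (1), moving from $u$ to $v$ with probability $N_{vu}/N_u$ defines a Markov chain. Start it at $s$, and kill it with probability $1-\beta(u)$ at each visit to $u$. It dies at $t$ with probability $\theta$ times the last sum. Summing over $t$ gives
$$H=(1-\alpha)N_s/\theta. \tag{2}$$

Consider one excursion at $s$. Let $\xi$ be its label minus $q_s$, and let $\Lambda$ be the product of $\beta$ over its states, the first one excepted. Then $\mathbf E\Lambda=\alpha$. Since $h\le h(s)\le1$, in the ordinary case
$$|\mathbf E[\Lambda\xi]|^2=\sum_tq_s(t)(h(t)-\alpha)^2\le\alpha(h(s)-\alpha)\le(1-\alpha)H,\qquad \mathbf E[\Lambda|\xi|^2]\le H.$$
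In the reversible case, reversing an excursion changes neither its probability nor $\Lambda$. Both bounds therefore remain true, by convexity. Hence, for every fixed $D$,
$$\mathbf E[\Lambda|D+\xi|^2]\le\alpha|D|^2+2|D|\sqrt{(1-\alpha)H}+H\le\tfrac{1+\alpha}2|D|^2+3H.$$

Let $a_j=\mathbf E_{\mathbf Q}[1_{T_j<\rho}B_{T_j}|D_{T_j}|^2]$. Then $a_0=0$. The event $\{T_j<\rho\}$ is known at stage $T_j$ and contains $\{T_{j+1}<\rho\}$, so
$$a_{j+1}\le\tfrac{1+\alpha}2a_j+3H\,\mathbf Q(T_j<\rho).$$
Summing over $j$ and using (2), we get $\sum_ja_j\le(6N_s/\theta)\sum_j\mathbf Q(T_j<\rho)$. Divide by $N_s^2$ and sum over $s$. ∎

### 2.3 Proof of Theorem 2.2

Let $\mathbf P$ be the law of $X$, and let $w=\mathbf E_{\mathbf P}[\min(1,W_m)]$. Let $\tau$ be the first $n$ such that $n=m$ or $W_{n+1}>1/8$. This is a stopping time, $W_\tau\le1/8$, and $\mathbf P(\tau<m)\le8w$. It thus suffices to compare $\mathbf P$ and $\mathbf Q$ up to $\tau$. We do so through an urn process, in the spirit of Zaman (1984).

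#### 2.3.1 From the sequence to an urn

Take a history of positive $\mathbf P$-probability, with $n<\tau$ and $X_n=s$. Suppose that it contains $j$ earlier visits to $s$, and let $d=N_s-j$. Since $(j+1)/N_s\le1/8$, we have $d\ge\max(2,N_s/2)$.

The closed sequence consists of $N_s$ excursions at $s$, whose labels sum to $N_sq_s$. Of these, $j$ lie in the past, $d-1$ lie in the future, and one contains the closing transition. The average label of these last $d$ is the probability vector
$$u_n=q_s-D_n/d.$$

The conditional law of $X$ is invariant under permutations of the $d-1$ future excursions. In the reversible case it is also invariant under reversing any of them. So the conditional law of $X_{n+1}$ is the expectation of their average label. It is therefore within $1/d\le2/N_s$ of $u_n$.

Let $\mathbf U$ be the law of the process that starts at $s_0$, moves according to $u_n$ after such histories, and according to $q$ after all others. A step-by-step coupling shows that $\mathbf P$ and $\mathbf U$, stopped at $\tau$, are within $2\mathbf E_{\mathbf P}[W_\tau]\le2w$. In particular, $\mathbf E_{\mathbf U}[W_\tau]\le2w$.

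#### 2.3.2 From the urn to the chain

Let $Z_n$ be the density of $\mathbf U$ with respect to $\mathbf Q$ up to stage $n$. Let $\rho$ be the minimum of $\tau$ and the first $n$ with $Z_n\notin(1/2,2)$. Then
$$\mathbf E_{\mathbf Q}[W_\rho]\le2\,\mathbf E_{\mathbf U}[W_\rho]\le4w.$$
The distance between $\mathbf U$ and $\mathbf Q$ stopped at $\tau$ is $\mathbf E_{\mathbf Q}(1-Z_\tau)_+\le2\,\mathbf E_{\mathbf Q}|Z_\rho-1|$.

The predictable quadratic variation of $Z$ at $\rho$ is at most $16V$, with $V$ as in Lemma 2.3. A square integrable martingale $M$ started at $0$ satisfies $\mathbf E|M_n|\le3\mathbf E\langle M\rangle_n^{1/2}$ (Lenglart, 1977). So the distance is at most $24\,\mathbf E_{\mathbf Q}\sqrt V$.

Since $w+W_\rho\le9/8$,
$$\frac1{w+W_\rho}\le4\int_1^\infty e^{-\theta(w+W_\rho)}d\theta.$$
Lemma 2.3 then gives
$$\mathbf E_{\mathbf Q}\Big[\frac V{w+W_\rho}\Big]\le96w\int_1^\infty e^{-\theta w}\frac{d\theta}\theta\le96w\log\frac ew.$$
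By the Cauchy–Schwarz inequality, $\mathbf E_{\mathbf Q}\sqrt V\le\big(5w\cdot96w\log(e/w)\big)^{1/2}\le C\omega(w)$. ∎

## 3 The General Problem

### 3.1 Presentation

For an interval $I=[a,b]$ of stages, write $X_I=(X_a,\dots,X_b)$. Let $\Delta(I)$ be the distance from the law of $X_I$ to the set of mixtures of Markov chains. Let $\Delta^{\rm br}(I)\le\Delta(I)$ be its distance to the set of mixtures of Markov bridges. In the reversible case, only reversible chains and their bridges are allowed.

**Theorem 3.1** *Let $X=(X_0,\dots,X_N)$ be Markov exchangeable over $k$ states, in the ordinary or the reversible case. Let $0\le n_0<\dots<n_K\le N$ be deterministic, and set $I_j=[n_{j-1},n_j]$.*

**G1** *If $n_j=\lfloor jN/K\rfloor$ for all $j$, then*
$$\frac1K\sum_j\Delta(I_j)\le C\,\omega\Big(\min\Big\{\Big(\frac kK\Big)^{1/3},\ \frac{k\log(eK)}K\Big\}\Big).$$

**G2** *For every choice of the $n_j$,*
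$$\frac1K\sum_j\Delta^{\rm br}(I_j)\le C\,\omega\Big(\frac kK\Big).$$

**G3** *For every choice of the $n_j$,*
$$\frac1K\sum_j\Delta(I_j)\le C\Big(\frac{k^2}K\Big)^{1/3}\sqrt{\log(eK)}.$$

Because **G2** and **G3** hold for all choices of intervals, they yield partitions with no exceptional piece.

**Corollary 3.2** *Let $X$ be as above and let $\varepsilon\in(0,1)$. One can cut $[0,N]$ at deterministic stages*

*(a) into at most $C(k/\varepsilon)\sqrt{\log(e/\varepsilon)}$ intervals, each with $\Delta^{\rm br}\le\varepsilon$;*

*(b) into at most $Ck^2\varepsilon^{-3}\log^{3/2}(ek/\varepsilon)$ intervals, each with $\Delta\le\varepsilon$.*

**Proposition 3.3** *There is $c_0>0$ with the following property. For every $k\ge3$ and for arbitrarily large $N$, some sequence $X$ over $k$ states is Markov exchangeable in both cases and satisfies*
$$\Delta^{\rm br}([a,a+m])\ge c_0\min(1,km/N)$$
*for every interval of length $m\ge20$.*

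Thus, for $k\ge3$ and small $\varepsilon$, an order of $k/\varepsilon$ pieces can be necessary. Also, the bounds in **G1** and **G2** are optimal up to logarithmic factors, and both tend to zero as soon as $K/k\to\infty$.

### 3.2 Typical sequences

In this section $X$ is uniform on a class of the ordinary case. Let $G$ be the directed multigraph with $N_{st}$ distinguishable edges from $s$ to $t$, and let $e_*$ be the closing edge. Draw a uniform Eulerian circuit of $G$, and read its vertices from the head of $e_*$ to its tail. Every member of the class arises from the same number of circuits, so this produces $X$. Define
$$F_s(n)=\frac{|\{i<n:X_i=s\}|}{N_s},\qquad r_n=F_{X_n}(n).$$
Thus $r_n$ is the age of the current state.

Regard each edge of $G$ as an undirected unit resistor. Let $\mathcal E(\varphi)=\sum_{s,t}N_{st}(\varphi(s)-\varphi(t))^2$, and let $R(s,t)$ be the effective resistance. We use three standard facts (see Lyons and Peres, 2016).

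- $R$ is a metric.
- For $s\ne t$, $1/R(s,t)$ is the minimum of $\mathcal E(\varphi)$ subject to $\varphi(s)=0$ and $\varphi(t)=1$. It is attained by a function with values in $[0,1]$.
- The sum of $R$ over the edges is the number of vertices minus one (Foster's theorem).

We also use the BEST theorem in its bijective form (van Aardenne-Ehrenfest and de Bruijn, 1951). Eulerian circuits with a given first edge correspond bijectively to pairs made of a spanning tree oriented towards the initial vertex and an ordering of the remaining exits at each vertex. The tree consists of the last exits.

#### 3.2.1 Negative correlation

A *network* is a finite directed multigraph with two sinks, called $0$ and $1$, and with distinguishable tokens placed on its vertices. At every other vertex $u$, the outdegree $d_u$ equals the indegree plus the number of tokens, and some sink can be reached from $u$. A *routing* gives each token a trail from its position to a sink, in such a way that the trails partition the edges. Let $h(u)$ be the probability that simple random walk from $u$ ends at sink $1$.

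**Lemma 3.4** *In a uniform routing, let $Y_i$ be the sink reached by token $i$, and let $v_i$ be its initial position. Then $\mathbf EY_i=h(v_i)$, and $\operatorname{Cov}(Y_i,Y_j)\le0$ for $i\ne j$.*

**Proof.** Route the tokens one after the other, with $i$ last. Merge the sinks, add an edge from the merged vertex to the position of each token, and apply the BEST theorem with the order of these new edges prescribed. It shows that the last exits form a uniform spanning forest oriented towards the sinks. Following last exits from $v_i$ keeps us on the trail of token $i$, so it leads to $Y_i$. By Wilson's algorithm (Lyons and Peres, 2016, Chapter 4), $v_i$ is joined to sink $1$ with probability $h(v_i)$.

We prove the second claim by induction on the number of edges. It is trivial if $u=v_i$ is a sink. Otherwise, condition on the first edge $e=(u,v)$ used by token $i$. What remains is a uniform routing of the network in which $e$ is deleted and the token is moved to $v$ (with $u$ removed if it has become isolated). The conditional covariance is nonpositive by induction. It remains to show that $\mathbf E[Y_i\mid e]$ and $\mathbf E[Y_j\mid e]$ have nonpositive covariance. We may assume $d_u\ge2$, since otherwise $e$ is deterministic.

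Let $h^e$ be the function $h$ after $e$ is deleted, and let $\delta_e=h^e(u)-h(u)$. Let $b(x)$ be the probability that the walk from $x$ hits $u$, with $b(u)=1$. Only the transitions out of $u$ have changed, so $h^e-h=\delta_eb$. Subtracting the harmonicity equations of $h$ and $h^e$ at $u$ yields
$$h^e(v)-h^e(u)=-\gamma\delta_e,\qquad\text{where }\gamma=\sum_{\text{edges }(u,x)}(1-b(x)).$$
The sum is taken in the original network, so $\gamma$ does not depend on $e$.

Start an independent random walk from each token. By the balance condition, the expected total number of visits to $u$ is $d_u$. The walk started at $u$ alone contributes $d_u/\gamma$. Hence $\gamma\ge1$. By the first claim,
$$\mathbf E[Y_i\mid e]-\mathbf EY_i=(1-\gamma)\delta_e,\qquad \mathbf E[Y_j\mid e]-\mathbf EY_j=b(v_j)\delta_e.$$
The product of these two quantities is nonpositive. ∎

#### 3.2.2 Nearby states age together

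For random walks on undirected graphs, differences of normalized local times are controlled by effective resistances (Kahn, Kim, Lovász and Vu, 2000). The next lemma is a counterpart for Eulerian circuits.

**Lemma 3.5** *For all $s,t$, one has $\mathbf E\big[\max_n|F_s(n)-F_t(n)|^4\big]\le CR(s,t)^2$.*

**Proof.** Let $s\ne t$. Cut the circuit at every visit to $\{s,t\}$. This gives a *system*: a partition of the edges into trails that start and end in $\{s,t\}$ and avoid this set in between. Let $c$ be the number of trails from $s$ to $t$. By the BEST theorem for two vertices, a system arises from exactly $c\,(N_s-1)!\,(N_t-1)!$ circuits. Hence, writing $\mathbf E_0$ for the expectation over uniform systems,
$$\mathbf E[c^{-2}]=\mathbf E_0[c^{-1};c\ge1]/\kappa,\qquad\text{where }\kappa=\mathbf E_0[c].$$

Replace each edge leaving $s$ or $t$ by a token at its head, and make $s$ and $t$ the sinks $0$ and $1$. Systems then become routings. By Lemma 3.4, $\kappa=\sum_vN_{sv}h(v)$ and $\operatorname{Var}_0(c)\le\kappa$. Chebyshev's inequality gives $\mathbf E_0[c^{-1};c\ge1]\le2/\kappa+4/\kappa$. By (1) and the harmonicity of $h$ outside $\{s,t\}$, we have $\mathcal E(h)=2\kappa$, so $1/\kappa\le2R(s,t)$. Therefore
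$$\mathbf E[c^{-2}]\le24R(s,t)^2. \tag{3}$$

Delete from $(X_0,\dots,X_{n-1})$ all states other than $s$ and $t$, and let $A(n)$ be the number of changes from $s$ to $t$ in what remains. We claim that
$$\mathbf E\big[\max_n|A(n)-cF_s(n)|^4\ \big|\ c\big]\le Cc^2. \tag{4}$$
This is trivial if $N_s=1$. Otherwise, consider the $M=N_s-1$ excursions at $s$ that do not contain $e_*$. Some number $c'\in\{c-1,c\}$ of them visit $t$. Given $c$ and $c'$, their ranks form a uniform subset of $\{1,\dots,M\}$. Let $y(j)$ be the number of these ranks that are at most $j$. The maximum in (4) is at most $C+\max_j|y(j)-jc'/M|$.

The sequence $(y(j)-jc'/M)/(M-j)$ is a martingale. The fourth central moment of $y(j)$ is at most that of the corresponding binomial variable (Hoeffding, 1963), hence at most $Cc^2$. Doob's inequality for $j\le M/2$, and symmetry for $j\ge M/2$, give (4).

The same argument gives (4) with $F_t$ in place of $F_s$. Combine the two bounds with (3). ∎

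Give an edge $e=(s,t)$ the *length*
$$\ell(e)=R(s,t)+\frac1{N_s}+\frac1{N_t}\le3.$$
By Foster's theorem, the total length of the edges is at most $3k$.

**Lemma 3.6** *Let $(f_0,\dots,f_{p+1})$ be a trail that avoids $e_*$, with $p\ge1$ and $\ell(f_1)+\dots+\ell(f_p)\le\delta$. Condition on the event, assumed possible, that the circuit follows this trail. Let $f_1,\dots,f_p$ be traversed between stages $a$ and $b$. Then $\mathbf E(r_b-r_a)^4\le C\delta^2$.*

**Proof.** We may assume $\delta\le1/10$. Let $s=X_a$ and $t=X_b$, so that $R(s,t)\le\delta$. Replace the whole trail by a single edge, which amounts to deleting $X_a,\dots,X_b$ from the sequence. The conditioned circuit becomes a uniform circuit of the resulting graph $G'$. We use primes for quantities related to $G'$.

Since $\sum_{n=a}^b1/N_{X_n}\le\delta$, each state loses at most a fraction $\delta$ of its visits. Hence
$$|r_a-F'_s(a)|\le\delta,\qquad|r_b-F'_t(a)|\le\delta.$$
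This settles the case $s=t$.

Otherwise, let $\varphi$ take values in $[0,1]$, with $\varphi(s)=0$ and $\varphi(t)=1$. An edge $(u,v)$ contributes at most $R(u,v)\mathcal E(\varphi)$ to $\mathcal E(\varphi)$, and also at most $1$. Use the first bound for $f_1,\dots,f_p$, and the second for $f_0$ and $f_{p+1}$. This gives
$$\mathcal E'(\varphi)\ge(1-\delta)\mathcal E(\varphi)-2\ge\frac1{2\delta}.$$
Thus $R'(s,t)\le2\delta$, and Lemma 3.5 applied to $G'$ concludes the proof. ∎

#### 3.2.3 A structure theorem

The *oscillation* on an interval $I$ is $\max_Ir-\min_Ir$. Intervals are *non-overlapping* if they share at most endpoints.

**Theorem 3.7** *For $\eta\in(0,1]$, the maximal number of non-overlapping intervals with oscillation at least $\eta$ has expectation at most $Ck/\eta^2$.*

**Proof.** Let $y_n$ be the total length of the first $n$ edges traversed. Let $f$ be the piecewise linear function on $[0,y_N]$ with $f(y_n)=r_n$. We claim that, for every $\delta\in(0,y_N)$,
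$$\mathbf E\int_0^{y_N-\delta}|f(y+\delta)-f(y)|^4\,dy\le Ck\delta^2. \tag{5}$$
Split the increment into the contributions of the first edge met by $[y,y+\delta]$, of the last edge, and of the edges in between.

By Lemma 3.5, the change of $r$ along a given edge $e$ has fourth moment at most $C\ell(e)^2$. When $e$ is the first edge, only a fraction at most $\min(1,\delta/\ell(e))$ of this change is counted. This happens for a set of $y$ of measure at most $\ell(e)$. So first edges contribute at most $C\sum_e\ell(e)\delta^2\le Ck\delta^2$ to (5). The same holds for last edges.

For the edges in between, parametrize $y$ by an edge $e$ and an offset in $[0,\ell(e)]$. Fix both, and condition on the list of edges met by $[y,y+\delta]$. This is the same as conditioning on the circuit following a given trail. Lemma 3.6 bounds the fourth moment by $C\delta^2$. Integrating over the offset and summing over $e$ proves (5).

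The inequality of Garsia, Rodemich and Rumsey (1970) implies that, for every continuous $f$ and every interval $J$,
$$\big(\max_Jf-\min_Jf\big)^4\le C|J|^{1/2}\iint_{J\times J}\frac{|f(y)-f(z)|^4}{|y-z|^{5/2}}\,dy\,dz.$$
By (5), the integral of the same function over $\{|y-z|\le\eta^2\}$ has expectation at most $Ck\eta$. An interval of length at most $\eta^2$ with oscillation at least $\eta$ contributes at least $\eta^3/C$ to this integral. So the maximal number of such non-overlapping intervals has expectation at most $Ck/\eta^2$. There are at most $3k/\eta^2$ non-overlapping intervals of greater length. ∎

A class of the reversible case is a union of ordinary classes with the same numbers $N_s$. Theorem 3.7 therefore holds in the reversible case too.

### 3.3 Proofs of Theorem 3.1 and Corollary 3.2

**Step 0: Reduction to a class**

Both $\Delta(I)$ and $\Delta^{\rm br}(I)$ are convex functions of the law of $X$. To prove Theorem 3.1, we may thus assume that $X$ is uniform on a class. It also suffices to approximate by nonnegative combinations of chains or bridges, because normalizing such a combination at most doubles the error.

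**Step 1: Reading a piece in both directions**

Fix $I=[a,b]$ and let $W(I)=\sum_{n=a}^b1/N_{X_n}$. Note that
$$\sum_jW(I_j)\le2k. \tag{6}$$

Given $(X_0,\dots,X_a)$, the sequence $(X_a,\dots,X_N)$ is uniform on a class. Let $N_s^+$ be its numbers of visits, and let $\mathbf Q^+$ be the law of $b-a$ steps of its empirical chain. Theorem 2.2 applies to it, with
$$W^+=\sum_{a\le n<b}\frac1{N^+_{X_n}}\le\sum_{a\le n<b}\frac1{(1-r_n)N_{X_n}}. \tag{7}$$
By Jensen's inequality, for every event $E$ determined by $(X_0,\dots,X_a)$,
$$\big\|\mathbf P(X_I\in\cdot\,,E)-\mathbf E[1_E\mathbf Q^+]\big\|\le C\,\omega\big(\mathbf E[1_E\min(1,W^+)]\big). \tag{8}$$

Likewise, given $(X_b,\dots,X_N)$, the reversed sequence $(X_b,\dots,X_0)$ is uniform on a class. Let $\mathbf Q^-$ be the law of the path on $I$ obtained by running its empirical chain backwards from stage $b$. Then (8) holds for events determined by $(X_b,\dots,X_N)$, with $\mathbf Q^-$ and with a quantity
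$$W^-\le\sum_{a<n\le b}\frac1{r_nN_{X_n}}. \tag{9}$$

**Step 2: Pieces of equal length**

Let $W_j^+$ be the quantity (7) for $I_j$, and let $\bar w=\frac1K\sum_j\mathbf E\min(1,W_j^+)$. By (8), the average of the $\Delta(I_j)$ is at most $C\omega(\bar w)$. We may assume $K\ge k$. Every piece has length at least $N/2K$. We bound $\bar w$ in two ways.

First, let $\eta=(k/K)^{1/3}$. At most $2\eta(N+1)$ stages satisfy $r_n>1-2\eta$. Hence at most $8\eta K$ pieces have oscillation less than $\eta$ and contain a stage with $r_n>1-\eta$. On a piece that contains no such stage, $W_j^+\le W(I_j)/\eta$. By Theorem 3.7 and (6),
$$\bar w\le\frac{Ck}{K\eta^2}+8\eta+\frac{2k}{K\eta}\le C\Big(\frac kK\Big)^{1/3}.$$

Second, fix a state $s$ and let $p=\lceil N_s/K\rceil$. The gaps between successive visits to $s$ are exchangeable, and their sum is at most $N$. So the last $p$ visits span at most $N/K$ stages in expectation. They thus meet at most four of the intervals $[n_{j-1},n_j)$ in expectation.

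State $s$ contributes at most $1$ to each $W_j^+$. In the intervals that contain none of its last $p$ visits, it contributes in total at most $\sum_{i=p+1}^{N_s}1/i\le\log K$. Hence $\bar w\le k(4+\log K)/K$. This proves **G1**.

**Step 3: Arbitrary pieces and bridges**

Let $O$ be the event that the oscillation on $I=[a,b]$ is at least $1/10$, and let
$$w(I)=\mathbf P(O)+5\,\mathbf EW(I).$$
For $\theta\in[2/5,3/5]$, define
$$E^+=\{r_a\le\theta\},\qquad E^-=\{r_b\ge3/10\},\qquad T=\{s:F_s(b)>\theta\}.$$
The event $E^+$ is determined by $(X_0,\dots,X_a)$. Both $E^-$ and $T$ are determined by $(X_b,\dots,X_N)$.

Outside $O$, at least one of the events $E^+$ and $E^-\cap\{X_a\in T\}$ occurs. Both occur only if $F_{X_a}(a)\le\theta<F_{X_a}(b)$, which confines $\theta$ to an interval of length at most $W(I)$. By averaging, we can therefore fix $\theta$ so that exactly one of the two events occurs, except with probability $w(I)$.

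By (7) and (9), $W^+\le5W(I)$ on $E^+\setminus O$, and $W^-\le5W(I)$ on $E^-\setminus O$. Restricting two measures to the same set does not increase their distance. Step 1 thus shows that the law of $X_I$ is within $C\omega(w(I))$ of
$$\mathbf E[1_{E^+}\mathbf Q^+]+\mathbf E\big[1_{E^-}\mathbf Q^-(\,\cdot\,\cap\{x_a\in T\})\big]. \tag{10}$$

Conditioned on $x_a$, the law $\mathbf Q^-$ is a bridge of the time reversal of an irreducible chain. So (10) is a nonnegative combination of bridges, which are reversible in the reversible case. By Theorem 3.7 and (6), $\sum_jw(I_j)\le Ck$. Now **G2** follows from the concavity of $\omega$.

**Step 4: Reading a backward chain forwards**

The next lemma lets us remove the backward chains from (10).

**Lemma 3.8** *Let $q$ be irreducible on at most $k$ states, and let $m_0<\dots<m_L$. Suppose that $(Y_n)_{m_0\le n\le m_L}$, read backwards, is a Markov chain whose transitions are the time reversal of $q$. Let $\epsilon_j$ be the distance between the law of $Y_{[m_{j-1},m_j]}$ and that of the $q$-chain with the same initial distribution. Then*
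$$\sum_j\epsilon_j\le C\sqrt{kL\log(eL)}.$$

**Proof.** We may assume $L\ge k$. Let $\nu$ be the invariant law of $q$, let $\mu_j$ be the law of $Y_{m_j}$, and let $f_j=\mu_j/\nu$. With respect to the stationary $q$-chain on $[m_{j-1},m_j]$, the two laws have densities $U=f_j(x_{m_j})$ and $V=f_{j-1}(x_{m_{j-1}})$. Under the stationary chain, $V=\mathbf E[U\mid x_{m_{j-1}}]$ and $\epsilon_j=\mathbf E(V-U)_+$.

Let $J=\bigcup_s\big[\frac1{2L\nu(s)},\frac1{\nu(s)}\big]$. Define a convex function $\phi$ by $\phi(0)=\phi'(0)=0$ and $\phi''(u)=1_J(u)/u$. Then $0\le\phi(u)\le uk\log(2L)$. Set
$$g_j=\mathbf E_\nu\phi(f_j)-\mathbf E_\nu\phi(f_{j-1})=\mathbf E\big[\phi(U)-\phi(V)-\phi'(V)(U-V)\big].$$
These numbers are nonnegative, and their sum is at most $k\log(2L)$.

If $\mu_{j-1}(x_{m_{j-1}})\ge1/L$, then $[V/2,V]\subset J$, and the last integrand is at least $(V-U)_+^2/8V$. The other initial states contribute at most $k/L$ to $\epsilon_j$. Since $\mathbf EV=1$, the Cauchy–Schwarz inequality gives $\epsilon_j\le k/L+\sqrt{8g_j}$. Sum over $j$. ∎

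Restricting the law of $Y$ to an event $\{Y_{m_0}\in T\}$ multiplies the law of each piece by a $[0,1]$-valued function of its first state. Multiplying the approximating $q$-chain by the same function only changes its initial weights. So the bound of the lemma also holds for the restricted measures in (10).

We now prove **G3**. We may assume $K\ge k^2$. Let $L=\lceil(K^2/k)^{1/3}\rceil\le K$. Group the pieces into $\lceil K/L\rceil$ intervals, each made of at most $L$ consecutive pieces, and apply (10) to each group.

The restriction of a forward chain to a piece is again a Markov chain. The backward chains are handled by Lemma 3.8. This gives
$$\frac1K\sum_j\Delta(I_j)\le C\,\omega\Big(\frac{kL}K\Big)+C\sqrt{\frac{k\log(eL)}L}\le C\Big(\frac{k^2}K\Big)^{1/3}\sqrt{\log(eK)}.$$
The proof of Theorem 3.1 is complete. ∎

**Step 5: Conclusion**

We prove Corollary 3.2, for a general Markov exchangeable $X$. Start from $n_0=0$. As long as it exists, let $n_j$ be the first stage such that $\Delta^{\rm br}([n_{j-1},n_j])>\varepsilon$. If this produces $K\ge1$ intervals, then **G2** gives $\varepsilon\le C\omega(k/K)$. Hence $K\le C(k/\varepsilon)\sqrt{\log(e/\varepsilon)}$.

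Split the last step off each of these intervals. Any law of a single step is a mixture of reversible chains. Together with the remainder $[n_K,N]$, we obtain at most $2K+1$ intervals, each with $\Delta^{\rm br}\le\varepsilon$. This proves (a). The same argument with $\Delta$ and **G3** proves (b). ∎

### 3.4 Proof of Proposition 3.3

Take states $a_i,b_i,c_i$ for $1\le i\le\lfloor k/3\rfloor$, and a large integer $M$. The sequence starts at $a_1$. It makes $M$ excursions $(a_1,b_1,a_1)$ and $M$ excursions $(a_1,c_1,a_1)$, in uniform order. It then moves to $a_2$, does the same there, and so on. Its law is uniform on a class of the reversible case, and $N$ is of order $kM$.

An interval of length $m\ge20$ contains $2h$ consecutive excursions at some $a_i$, at deterministic positions, where $h\ge1$ is of order $\min(m,M)$. Code $b_i$ by $+1$ and $c_i$ by $-1$. Let $\Sigma$ and $\Sigma'$ be the sums of the first $h$ and the last $h$ signs. With $t=1/(2\sqrt h)$, set
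$$\psi=\sin(t\Sigma)\sin(t\Sigma').$$
Set $\psi=0$ on paths that do not have such excursions at these positions. Under any Markov bridge, the signs are i.i.d. given that the excursions are there. So $\psi$ has nonnegative expectation under every mixture of bridges.

The $2M$ signs of $X$ at $a_i$ can be generated by matching the positions uniformly at random, and giving opposite random signs to the two members of each pair. Let $A\le h$ be the number of pairs that join our two groups of $h$ positions. Let $B\le2h$ be the number of positions in these groups that are matched outside both. Then
$$\mathbf E\psi=\tfrac12\mathbf E\big[\cos t(\Sigma-\Sigma')-\cos t(\Sigma+\Sigma')\big]=-\tfrac12\mathbf E\big[(\cos t)^B\big(1-(\cos2t)^A\big)\big].$$
We have $(\cos t)^B\ge3/4$, $1-(\cos2t)^A\ge A/8h$, and $\mathbf EA=h^2/(2M-1)$. Therefore $\mathbf E\psi\le-3h/128M$. Since $|\psi|\le1$ and $h/M$ is of order $\min(1,km/N)$, the result follows. ∎
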